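\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\SSS}{\mathbb S}
\newcommand{\Q}{\mathcal Q}
\newcommand{\M}{\mathfrak M_h}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Imag}{\operatorname{Im}}

\begin{document}
\title{\textbf{Learning Three-Dimensional Inverse Scattering from Perturbed Coarse Simulations: Algebraic Error Bounds in the Mesh Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned inverse maps are trained on the output of a numerical solver and then applied to physical data. For a logarithmically stable problem, treating the solver error as noise gives an accuracy that is only logarithmic in the mesh size $h$. We show that this loss can be avoided for fixed-frequency inverse medium scattering in three dimensions, with contrasts of nonnegative imaginary part in a ball of $H^s$, $s>3/2$, and the Nystr\"om solver on a uniform grid. Let $\gamma=\min\{2,s-3/2\}$. For small $h$, every physical far field agrees, up to $\exp(-h^{-3/4})$, with a simulated one in which the contrast matrix has received a short-range perturbation of size $O(h^\gamma)$. The inverse problem does not amplify such perturbations. Consequently, the worst error of any reconstruction map on perturbed simulations bounds its error on physical data, and the optimal value of this bound at noise level $\delta$ is of order $h^\gamma+(\log\delta^{-1}/\log\log\delta^{-1})^{-s}$. This order is attained by ReLU DeepONets. A grid with polylogarithmically many nodes in $1/\delta$ therefore gives the minimax rate of the exact model. In contrast, if the solver errors are enclosed in any closed symmetric convex set and treated as additive noise, the worst-case error is at least $c|\log h|^{-s}$. Network size, sample size and optimization error are not estimated.
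\end{abstract}

\section{Introduction}

A deep operator network (DeepONet) approximates a map between function spaces by composing an encoder, a finite-dimensional neural network and a reconstructor \cite{CC95,LJP21}. Error estimates that follow this factorization were proved by Lanthaler, Mishra and Karniadakis \cite{LMK22}. For inverse problems, Castro, Mu\~noz and Valenzuela treated the Calder\'on map \cite{CMV24}. Wu, Li and Lin \cite{WLL26} carried a logarithmic stability estimate through the three components and applied the result to inverse acoustic scattering.

These estimates concern the exact forward map, whereas training pairs are produced by a discretization. Testing with the same discretization is the \emph{inverse crime} \cite{CK19,KS07}, and the usual precautions are empirical. The three-dimensional networks in \cite{WLL26} are trained on two Nystr\"om grids and tested on a third. In \cite{HBLZ26}, the order of the finite-difference stencil is changed between training and testing. This leaves the question of how fine the training mesh must be before success on simulations implies success on physical data.

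Stability theory suggests a discouraging answer. Inverse boundary value and fixed-frequency scattering problems obey logarithmic estimates \cite{Ale88,Ste90,HH01,Nov11}, and the logarithm cannot be removed \cite{Man01}. For near-field data and real $H^s$ potentials with integer $s\ge2$, Wang and Liao \cite{WL27} proved that the optimal exponent is $s$. Inserting a solver error $h^2$ into such an estimate gives $|\log h|^{-s}$, so that accuracy $\varepsilon$ appears to require a mesh size that is exponentially small in $\varepsilon^{-1/s}$. Likewise, the convergence theorem of Felisi and Rondi \cite{FR21} for the fully discrete Calder\'on problem uses a mesh size that decays like a power of the noise level. The approximation error method of Kaipio and Somersalo \cite{KS07} adapts the noise model to the solver, commonly through an additive Gaussian term.

Other works use the structure of the discrete model. Borcea, Druskin and Knizhnerman \cite{BDK05} proved convergence for a one-dimensional inverse spectral problem on special grids. The closest result to ours is due to Ervedoza and de Gournay \cite{EG11}. They proved a stability estimate with an algebraic term in $h$ for two potentials in the \emph{same} finite-difference model. Quasi-local coarse models are familiar from numerical homogenization \cite{MP14}, and Caiazzo, Maier and Peterseim \cite{CMP20} fitted such models to data. Randomizing a simulator during training is a common device in robotics \cite{Tob17}.

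\subsection{Main contributions}

We consider three-dimensional medium scattering on the admissible class of \cite{WLL26}, discretized by the Nystr\"om method on a uniform grid. The contrast lies in a ball of $H^s$, $s>3/2$, and need not be small. Put $\gamma=\min\{2,s-3/2\}$.

First, we show that short-range errors in the equation affect the recovered contrast in a Lipschitz manner, down to a resolution set by their range (Theorem~\ref{thm:stab}). Second, we prove that the Nystr\"om error is of this kind. Each of the two models reproduces the data of the other, up to $\exp(-h^{-3/4})$, after a short-range perturbation of size $O(h^\gamma)$ (Theorem~\ref{thm:back}).

These results lead to our main theorem, Theorem~\ref{thm:main}. If the contrast matrix is perturbed during training, the worst simulated loss of \emph{any} reconstruction map bounds its physical error, however unstable the map is. The optimal loss is of order
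\[
h^\gamma+\Bigl(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Bigr)^{-s},
\]
where $\delta$ is the noise level. The second term is the minimax error of the exact model. For $s\ge7/2$ the first term is $h^2$, so the ill-posedness costs no order of convergence. The same upper bound holds for the exact minimizer of the mean-square loss under random perturbations.

Finally, we prove that worst-case additive error models cannot do this. Whatever closed symmetric convex set is used to enclose the solver errors, an ambiguity of size $c|\log h|^{-s}$ remains (Theorem~\ref{thm:additive}). For exact data, a guarantee of accuracy $\varepsilon$ thus needs $h\le\exp(-c\varepsilon^{-1/s})$ when the data are perturbed, while $h\asymp\varepsilon^{1/\gamma}$ suffices when the matrix is perturbed. We know of no earlier bound that is algebraic in the mesh size for the transfer from a discrete model to the physical one over a full Sobolev ball in this problem.

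\subsection{Mathematical setting and forward solver}

Fix $k>0$, $s>3/2$ and $M>0$, let $B_r\subset\RR^3$ be the open ball of radius $r$ about the origin, and set
\[
\Q:=\{q\in H^s(\RR^3):\ \supp q\subset\overline{B_1},\ \|q\|_{H^s}\le M,\ \Imag q\ge0\},
\qquad X:=L^2(\SSS^2\times\SSS^2).
\]
The set $\Q$ is convex, and it is compact in the uniform norm. We write
\[
P:=-k^{-2}(\Delta+k^2),\qquad \Phi(x):=\frac{k^2e^{ik|x|}}{4\pi|x|},\qquad e_d(x):=e^{ikd\cdot x}\quad(d\in\SSS^2).
\]
Then $\Phi$ is the outgoing fundamental solution of $P$, and the total field solves $Pu=qu$. Convolution with $\Phi$ is also denoted by $\Phi$. The pairing $\langle f,g\rangle_\mu=\int fg\,d\mu$ is bilinear, and $V^T$ is the corresponding transpose. The subscript is omitted for Lebesgue measure $\mu_0$. We use $\widehat f(\xi)=\int e^{-i\xi\cdot x}f\,dx$ and $\langle m\rangle=(1+|m|^2)^{1/2}$.

We allow the contrast to be replaced by a bounded operator $V$ on $L^2(B_3)$. Operators on smaller balls are extended by zero. When $I-\Phi V$ is invertible, the far field is
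\begin{equation}\label{eq:forward}
\Psi(V)(\hat x,d):=\frac{k^2}{4\pi}\langle e_{-\hat x},T(V)e_d\rangle,
\qquad T(V):=V(I-\Phi V)^{-1}.
\end{equation}
For $q\in\Q$, invertibility follows from the Fredholm alternative, Rellich's lemma and unique continuation \cite[Chapter~8]{CK19}. By compactness there is $\eta_0\in(0,1)$ such that
\begin{equation}\label{eq:wellposed}
\|(I-\Phi(q+E))^{-1}\|\le C\qquad\text{for }q\in\Q,\ \|E\|\le\eta_0.
\end{equation}

Let $\mu_h$ give mass $h^3$ to every node of $h\ZZ^3$. The Nystr\"om method replaces $\Phi$ by
\[
(\Phi_hg)(x):=h^3\sum_{y\in h\ZZ^3\setminus\{x\}}\Phi(x-y)g(y)+h^3\sigma_hg(x),
\qquad |\sigma_h|\le C_\sigma/h.
\]
This covers both the omission of the diagonal and the self-cell correction. For an operator $V$ on $L^2(B_3,\mu_h)$, that is, a matrix, we define $\Psi_h(V)$ by \eqref{eq:forward} with $\Phi_h$ and $\mu_h$ in place of $\Phi$ and $\mu_0$. A contrast $q$ acts as the diagonal matrix of its nodal values.

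In both models, the size and range of a perturbation are measured together by
\[
\|E\|_\tau:=\sup_{\alpha\in\RR^3,\ |\alpha|\le\tau}\|e^{-\alpha\cdot x}Ee^{\alpha\cdot x}\|.
\]
This norm is submultiplicative and invariant under transposition. For a multiplication operator it is the supremum norm. The entries of a matrix satisfy $|E_{xy}|\le\|E\|_\tau e^{-\tau|x-y|}$. Throughout,
\[
\gamma:=\min\{2,s-\tfrac32\},\qquad \ell:=h^{3/5},\qquad \varepsilon_h:=\exp(-h^{-3/4}),\qquad
\omega(\delta):=\Bigl(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Bigr)^{-s}.
\]
The last formula is used for $0<\delta\le e^{-e}$. We put $\omega(0)=0$ and take $\omega$ constant beyond $e^{-e}$, so that $\omega$ is nondecreasing and $\omega(2\delta)\le C\omega(\delta)$. Constants, and thresholds for small $h$, depend only on $k,s,M,C_\sigma$ and on any fixed radii.

Section~\ref{sec:stab} proves the stability estimate and Section~\ref{sec:back} the backward error estimate. Section~\ref{sec:train} applies them to training and proves the lower bound for additive error models. Section~\ref{sec:concl} lists open questions. Appendix~\ref{app} constructs the contrasts used in the lower bounds.

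\section{Stability under short-range model errors}\label{sec:stab}

We follow the method of complex geometrical optics \cite{SU87,Ale88,HH01}. The product of two such solutions is bounded when they are evaluated at the same point, and it stays bounded at nearby points. A short-range error therefore escapes the exponential amplification suffered by noise.

\subsection{Far-field data and interior solutions}

Let $Y_{lm}$ be real orthonormal spherical harmonics and $w_{lm}(x):=j_l(k|x|)Y_{lm}(x/|x|)$.

\begin{lemma}[Spherical waves]\label{lem:waves}
Fix $0<r<R$ and let $L\ge1$. Let $w\in L^2(B_R)$ solve $Pw=0$, and let $w^L$ be the part of degree $l\le L$ of its expansion in the $w_{lm}$. Then $w^L=\int_{\SSS^2}g(d)e_d\,dS(d)$, with
\[
\|w-w^L\|_{L^2(B_r)}\le C(r/R)^L\|w\|_{L^2(B_R)},\qquad
\|g\|_{L^2(\SSS^2)}\le(CL)^L\|w\|_{L^2(B_R)}.
\]
For $|x|\le R$, the part of degree greater than $L$ of $d\mapsto e_d(x)$ has $L^2(\SSS^2)$ norm at most $(C/L)^L$.
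\end{lemma}

\begin{proof}
The $w_{lm}$ are orthogonal on every centered ball. We have $j_l(t)=t^l(1+O(1/l))/(2l+1)!!$ uniformly for bounded $t$. Hence, for $\rho\in\{r,R\}$ and all $l\ge0$,
\[
\|w_{lm}\|_{L^2(B_\rho)}\asymp\frac{(k\rho)^l}{(2l+1)!!\,\sqrt{l+1}}.
\]
The assertions follow from these facts and the expansion $e_d(x)=4\pi\sum i^lw_{lm}(x)Y_{lm}(d)$; see \cite[Chapter~2]{CK19}.
\end{proof}

The next lemma converts an error in the far field into an integral identity with a small remainder.

\begin{lemma}[Integral identity]\label{lem:identity}
Let $V_j=q_j+E_j$ be as in \eqref{eq:wellposed}, and put $\delta:=\|\Psi(V_1)-\Psi(V_2)\|_X$. If $u_1,u_2\in L^2(B_4)$ solve $Pu_1=V_1u_1$ and $Pu_2=V_2^Tu_2$, then for every $L\ge1$,
\[
|\langle u_2,(V_1-V_2)u_1\rangle|\le C\bigl((CL)^{2L}\delta+(3/4)^L\bigr)\|u_1\|_{L^2(B_4)}\|u_2\|_{L^2(B_4)}.
\]
\end{lemma}

\begin{proof}
The functions $w_1:=u_1-\Phi V_1u_1$ and $w_2:=u_2-\Phi V_2^Tu_2$ solve $Pw_j=0$ in $B_4$, and $\|w_j\|\le C\|u_j\|$. From
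\[
T(V_1)-T(V_2)=(I-V_2\Phi)^{-1}(V_1-V_2)(I-\Phi V_1)^{-1}
\]
we obtain
\begin{equation}\label{eq:identity}
\langle u_2,(V_1-V_2)u_1\rangle=\langle w_2,(T(V_1)-T(V_2))w_1\rangle.
\end{equation}
Apply Lemma~\ref{lem:waves} with $r=3$ and $R=4$. Replacing $w_j$ by $w_j^L$ costs $C(3/4)^L\|u_1\|\|u_2\|$. After this replacement, the right side is $4\pi k^{-2}$ times the integral of $\Psi(V_1)-\Psi(V_2)$ against $g_2(-\hat x)g_1(d)$.
\end{proof}

\subsection{Complex geometrical optics solutions}

Fix $\chi\in C_c^\infty(B_\pi)$ with $\chi=1$ on $B_3$. For $z\in\CC^3$ write $E_z:=e^{-iz\cdot x}Ee^{iz\cdot x}$. Then $\|E_z\|\le\|E\|_\tau$ whenever $|\Imag z|\le\tau$.

\begin{lemma}\label{lem:cgo}
There is $t_0\ge2+k$ with the following property. Let $q\in\Q$, $\|E\|_\tau\le\eta\le1$, $\zeta\cdot\zeta=k^2$ and $t_0\le t:=|\Imag\zeta|\le\tau$. Then $Pu=(q+E)u$ has a solution $u=e^{i\zeta\cdot x}(1+\psi+\varphi)$ in $B_4$ with
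\[
\|\psi\|_{L^2(B_4)}+\|\chi\psi\|_{H^s}\le C/t,\qquad\|\varphi\|_{L^2(B_4)}\le C\eta/t.
\]
\end{lemma}

\begin{proof}
We use H\"ahner's periodic solution operator \cite{Hah96}. Rotate so that $\Imag\zeta=(t,0,0)$, and expand functions on $(-2\pi,2\pi)^3$ in the exponentials with frequencies $\lambda\in\frac12\ZZ^3+(\frac14,0,0)$. The operator $e^{-i\zeta\cdot x}Pe^{i\zeta\cdot x}$ has symbol $k^{-2}(|\lambda|^2+2\zeta\cdot\lambda)$, whose imaginary part has modulus at least $t/(2k^2)$. Division by the symbol gives a right inverse $G_\zeta$ such that, for $f$ supported in $\overline{B_3}$,
\[
\|G_\zeta f\|_{L^2(B_4)}\le Ct^{-1}\|f\|_{L^2},\qquad\|\chi G_\zeta f\|_{H^s}\le Ct^{-1}\|f\|_{H^s}.
\]
Since $H^s$ is an algebra, the equations
\[
\psi=G_\zeta\bigl(q(1+\psi)\bigr),\qquad
\varphi=G_\zeta\bigl((q+E_\zeta)\varphi+E_\zeta(1+\psi)\bigr)
\]
are solved by Neumann series for large $t$, with the stated bounds.
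\end{proof}

\subsection{The stability estimate}

\begin{theorem}[Lipschitz dependence on short-range errors]\label{thm:stab}
After decreasing $\eta_0$, the following holds. Let $\tau\ge1$ and $q_1,q_2\in\Q$, and let $E_1,E_2$ be operators on $L^2(B_3)$ with $\|E_j\|_\tau\le\eta\le\eta_0$. Then
\[
\|q_1-q_2\|_{L^2}\le C\bigl(\eta+\tau^{-s}+\omega(\delta)\bigr),
\qquad\delta:=\|\Psi(q_1+E_1)-\Psi(q_2+E_2)\|_X.
\]
\end{theorem}

\begin{proof}
Put $p:=q_1-q_2$ and $E:=E_1-E_2$, and let $t_0\le t\le\min\{\tau/8,1/\eta\}$. For each $\xi\in\ZZ^3$ with $|\xi|\le t$, choose orthonormal vectors $\nu_1,\nu_2$ orthogonal to $\xi$ and set
\[
\zeta_{1,2}:=-\xi/2\pm\bigl((t^2+k^2-|\xi|^2/4)^{1/2}\nu_1+it\nu_2\bigr).
\]
Then $\zeta_j\cdot\zeta_j=k^2$, $\zeta_1+\zeta_2=-\xi$ and $|\zeta_j|\le2t\le\tau/4$. Lemma~\ref{lem:cgo} gives solutions $u_1$ for $q_1+E_1$ and $u_2$ for $q_2+E_2^T$, with norms at most $Ce^{4t}$. Define
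\[
r_\xi:=\chi(\psi_1+\psi_2+\chi\psi_1\psi_2),\qquad a_j:=\chi(1+\psi_j),\qquad
b_\xi:=\langle e^{-i\xi\cdot x}a_2,E_{\zeta_1}a_1\rangle.
\]
Since $p$ and $\chi\psi_j$ are uniformly bounded, collecting the terms that contain $\varphi_1$ or $\varphi_2$ gives
\begin{equation}\label{eq:expansion}
\langle u_2,(p+E)u_1\rangle=\widehat p(\xi)+\widehat{pr_\xi}(\xi)+b_\xi+O\bigl(t^{-1}\eta(\|p\|_{L^2}+\eta)\bigr).
\end{equation}
We estimate the $\ell^2$ norms over $|\xi|\le t$, using Fourier series on $(-\pi,\pi)^3$.

For the second term we use the summation argument of \cite[Lemma~3.3]{WL27}. Since $\|r_\xi\|_{H^s}\le C/t$, the Cauchy--Schwarz inequality gives
\[
|\widehat{pr_\xi}(\xi)|^2\le Ct^{-2}\sum_{m\in\ZZ^3}\langle m\rangle^{-2s}|\widehat p(\xi-m)|^2.
\]
As $2s>3$, the sum over $\xi$ is at most $Ct^{-2}\|p\|_{L^2}^2$.

For the third term, let $D$ be any operator on $L^2(B_3)$ with $\|D\|_\tau\le2\eta$. The function $z\mapsto D_z1$ is entire with values in $L^2(B_3)$, and its norm is at most $C\eta$ on the polydisc $\max_j|z_j|\le\tau/2$. By Cauchy's estimates, $D_z1=\sum_\beta z^\beta d_\beta$ with $\|d_\beta\|_{L^2}\le C\eta(2/\tau)^{|\beta|}$. Minkowski's inequality and Parseval's identity yield
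\begin{equation}\label{eq:symbol}
\Bigl(\sum_{|\xi|\le t}|\langle e^{-i\xi\cdot x},D_{\zeta_1(\xi)}1\rangle|^2\Bigr)^{1/2}
\le C\sum_\beta(\tau/4)^{|\beta|}\|d_\beta\|_{L^2}\le C\eta.
\end{equation}
This applies to $D^{mn}:=e^{in\cdot x}Ee^{im\cdot x}$ for all $m,n\in\ZZ^3$. Expanding $a_1,a_2$ in Fourier series and using $\|a_j\|_{H^s}\le C$, we get
\[
|b_\xi|^2\le C\sum_{m,n}\langle m\rangle^{-2s}\langle n\rangle^{-2s}|\langle e^{-i\xi\cdot x},D^{mn}_{\zeta_1(\xi)}1\rangle|^2.
\]
Hence $\sum_\xi|b_\xi|^2\le C\eta^2$ by \eqref{eq:symbol}.

There are $O(t^3)$ frequencies and $t\le1/\eta$, so the last term in \eqref{eq:expansion} has $\ell^2$ norm at most $C\eta^{1/2}(\|p\|_{L^2}+\eta)$. By Lemma~\ref{lem:identity} with $L=\lceil40t\rceil$, the left side has $\ell^2$ norm at most $C(e^{Ct\log t}\delta+e^{-t})$. The frequencies $|\xi|>t$ contribute at most $Ct^{-s}$ to $\|p\|_{L^2}$. Altogether,
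\[
\|p\|_{L^2}\le C\bigl(\eta+t^{-s}+e^{Ct\log t}\delta\bigr)+C(t^{-1}+\eta^{1/2})\|p\|_{L^2}.
\]
The last term is absorbed when $t_0$ is large and $\eta_0$ is small.

We may assume $\delta\le e^{-e}$, since $\Q$ is bounded. Take $t:=\min\{\tau/8,\,1/\eta,\,c\,\omega(\delta)^{-1/s}\}$, with $1/0=\infty$. If $t\ge t_0$ and $c$ is small, then $e^{Ct\log t}\delta\le\delta^{1/2}\le C\omega(\delta)$, and the assertion follows. If $t<t_0$, the right side of the assertion is bounded below, and it follows from the boundedness of $\Q$.
\end{proof}

\section{Backward error estimate for the Nystr\"om method}\label{sec:back}

We now show that the discretization error can be moved from the data into the equation, where it has short range.

\begin{theorem}[Two-sided backward error estimate]\label{thm:back}
There are $C_*,C,\eta_1>0$ such that the following holds for all small $h$ and all $q\in\Q$.
\begin{enumerate}
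\item[(i)] There is a matrix $E$ on the nodes in $B_2$ with
\[
\|E\|_{1/\ell}\le C_*h^\gamma,\qquad\|\Psi(q)-\Psi_h(q+E)\|_X\le\varepsilon_h.
\]
\item[(ii)] Let $1\le\tau\le1/\ell$, and let $E$ be a matrix on the nodes in $B_2$ with $\|E\|_\tau\le\eta_1$. Then $\|(I-\Phi_h(q+E))^{-1}\|\le C$, and there is an operator $E'$ on $L^2(B_3)$ with
\[
\|E'\|_\tau\le C(\|E\|_\tau+h^\gamma),\qquad\|\Psi_h(q+E)-\Psi(q+E')\|_X\le\varepsilon_h.
\]
\end{enumerate}
\end{theorem}

In this section a quantity is called \emph{negligible} if it is $O(h^{-C}e^{-c\ell^2/h^2})$. Note that $\ell^2/h^2=h^{-4/5}\le\ell^{-2}$. A negligible quantity is at most $\varepsilon_h$ for small $h$.

\subsection{A common form for the two models}

We use Ewald's splitting \cite{Ewa21}. Let $S:=e^{\ell^2(\Delta+k^2)}$, a Gaussian convolution with $Se_d=e_d$. Differentiating $e^{t(\Delta+k^2)}\Phi$ in $t$ shows that $\Phi=N+S^2\Phi$, where
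\begin{equation}\label{eq:ewald}
0\le N(x)=k^2\int_0^{2\ell^2}e^{tk^2}(4\pi t)^{-3/2}e^{-|x|^2/(4t)}\,dt\le C|x|^{-1}e^{-|x|^2/(8\ell^2)}.
\end{equation}
For $\mu\in\{\mu_0,\mu_h\}$ define $J_\mu f:=(Sf)|_{B_3}$ and $J_\mu^Tg:=S(g\mu)$. Since $h\le\ell$, Schur's test gives bounds independent of $h$ for
\[
J_\mu:L^\infty(\RR^3)\to L^2(B_3,\mu),\qquad J_\mu^T:L^2(B_3,\mu)\to L^1\cap L^2(\RR^3).
\]
Also $\Phi:L^1\cap L^2\to L^\infty$ is bounded.

The Green operator $\Phi_\mu\in\{\Phi,\Phi_h\}$ of either model can now be written as
\[
\Phi_\mu=N_\mu+J_\mu\Phi J_\mu^T.
\]
Here $N_\mu$ is convolution with $N$ with respect to $\mu$. In the discrete case, its kernel has the value $\sigma_h-(S^2\Phi)(0)=O(1/h)$ at the origin. By \eqref{eq:ewald}, $\|N_\mu\|_{1/\ell}\le C\ell^2$, both on balls and on the whole space. For operators $V$ in a fixed bounded set and small $h$, put
\[
W_\mu(V):=V(I-N_\mu V)^{-1},\qquad Z_\mu(V):=J_\mu^TW_\mu(V)J_\mu:L^\infty\to L^1\cap L^2.
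\]
We have
\[
I-\Phi_\mu V=\bigl(I-J_\mu\Phi J_\mu^TW_\mu(V)\bigr)(I-N_\mu V).
\]
Recall the identity $(I-AB)^{-1}=I+A(I-BA)^{-1}B$. It shows that $I-\Phi_\mu V$ is invertible exactly when $I-\Phi Z_\mu(V)$ is invertible on $L^\infty$, and that a uniform bound for either inverse gives one for the other. Since $Se_d=e_d$, the far field of $V$ in either model equals
\begin{equation}\label{eq:common}
\frac{k^2}{4\pi}\langle e_{-\hat x},Z(I-\Phi Z)^{-1}e_d\rangle,\qquad Z=Z_\mu(V).
\end{equation}
It therefore suffices to match the operators $Z$.

\subsection{Transfer between the models}

\begin{lemma}[Transfer of a medium]\label{lem:transfer}
Let $\{\mu,\mu'\}=\{\mu_0,\mu_h\}$, $\rho\in\{1,2\}$, $1\le\tau\le1/\ell$ and $q\in\Q$. Let $E$ act on $L^2(B_\rho,\mu)$, with $\eta:=\|E\|_\tau\le1$. For small $h$ there is an operator $E'$ on $L^2(B_{\rho+1},\mu')$ such that $\|E'\|_\tau\le C(\eta+h^\gamma)$ and $\|Z_{\mu'}(q+E')-Z_\mu(q+E)\|$ is negligible.
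\end{lemma}

\begin{proof}
\emph{Step 1: an interpolation operator.} Define
\[
A(x):=e^{-|x|^2/\ell^2}\prod_{j=1}^3\frac{\sin(x_j/h)}{\pi x_j},\qquad
\mathcal Ig:=A*(g\mu')\quad\text{for }g\in L^2(B_{\rho+1},\mu').
\]
The function $a:=\widehat A$ is the convolution of the indicator of $\{|\xi|_\infty\le1/h\}$ with the probability density proportional to $e^{-\ell^2|\xi|^2/4}$. In particular $a\ge0$, and
\begin{equation}\label{eq:filter}
\sum_{n\in\ZZ^3}a(\xi+2\pi n/h)\le1,\qquad|a(\xi+i\alpha)|\le2a(\xi)\quad(|\alpha|\le1/\ell).
\end{equation}
Moreover, $1-a$ is negligible on $\{|\xi|_\infty\le1/(2h)\}$, and $a(\xi)\le Ce^{-c\ell^2|\xi|^2}$ on $\{|\xi|_\infty\ge2/h\}$.

We claim that, for $f$ in the unit ball of $L^2(\RR^3)$ or of $L^\infty(\RR^3)$,
\begin{equation}\label{eq:reproduce}
\sup_{B_\rho}\bigl|\mathcal I\bigl((Sf)|_{B_{\rho+1}}\bigr)-Sf\bigr|\quad\text{is negligible.}
\end{equation}
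The part of $f$ outside $B_4$ has a negligible effect on $Sf$ in $B_3$, so we may assume $\|f\|_{L^2}\le C$. Put $u:=Sf$, so that $\|u\|_\infty\le C\ell^{-3/2}$. By the Gaussian decay of $A$, dropping the restriction to $B_{\rho+1}$ has a negligible effect in $B_\rho$. The Fourier transform of $u\mu_h$ is $\sum_n\widehat u(\xi+2\pi n/h)$. For either choice of $\mu'$, \eqref{eq:filter} therefore gives
\[
\|A*(u\mu')-u\|_\infty\le C\int(1-a(\xi))e^{-\ell^2|\xi|^2}|\widehat f(\xi)|\,d\xi.
\]
This is negligible by the Cauchy--Schwarz inequality, which proves \eqref{eq:reproduce}.

\emph{Step 2: matching the operators.} Put $W:=W_\mu(q+E)$ and $W_1:=W_{\mu'}(q)$. For continuous $u,v$ let
\[
D(v,u):=\langle v,Wu\rangle_\mu-\langle v,W_1u\rangle_{\mu'}.
\]
This form depends only on the values in $B_\rho$, and it is uniformly bounded in the supremum norm. Define $W'$ on $L^2(B_{\rho+1},\mu')$ by
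\[
\langle g_2,W'g_1\rangle_{\mu'}:=\langle g_2,W_1g_1\rangle_{\mu'}+D(\mathcal Ig_2,\mathcal Ig_1).
\]
By \eqref{eq:reproduce}, the difference $\langle Sf_2,W'Sf_1\rangle_{\mu'}-\langle Sf_2,WSf_1\rangle_\mu$ is negligible for $f_1,f_2$ in the unit balls above. Hence $J_{\mu'}^TW'J_{\mu'}-Z_\mu(q+E)$ is negligible as an operator from $L^\infty$ to $L^1\cap L^2$.

\emph{Step 3: size of the correction.} We show that
\begin{equation}\label{eq:correction}
\|W'-W_1\|_\tau\le C(\eta+h^\gamma).
\end{equation}
Let $|\alpha|\le\tau$ and let $g_1,g_2$ be unit vectors. Then
\[
\langle g_2,e^{-\alpha\cdot x}(W'-W_1)e^{\alpha\cdot x}g_1\rangle_{\mu'}=D(e^{-\alpha\cdot x}v,e^{\alpha\cdot x}u),
\]
where $u:=(e^{-\alpha\cdot x}A)*(g_1\mu')$ and $v:=(e^{\alpha\cdot x}A)*(g_2\mu')$. The Fourier transform of $g_j\mu'$ has $L^2$ norm at most $C$ on each axis-parallel cube of side $2\pi/h$. By \eqref{eq:filter} and the decay of $a$, the parts of $u,v$ with frequencies $|\xi|_\infty>2/h$ are negligible in the supremum norm. The remaining parts have $L^2(\RR^3)$ norm at most $C$. Sampling on $h\ZZ^3$ preserves norms and pairings of $L^2$ functions with spectrum in $\{|\xi|_\infty<\pi/h\}$. Since $\|W\|_\tau$ and $\|W_1\|_\tau$ are bounded, we may assume that $u,v$ have spectrum in $\{|\xi|_\infty\le2/h\}$ and norm at most $C$ for both measures.

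In the norm $\|\cdot\|_\tau$ we have
\[
W=q+qN_\mu q+O(\eta+\ell^4),\qquad W_1=q+qN_{\mu'}q+O(\ell^4),
\]
and $\ell^4\le h^2$. Let $q^\flat$ be the part of $q$ with frequencies $|\xi|_\infty\le1/(2h)$. Then $\|q-q^\flat\|_\infty\le Ch^{s-3/2}$. Working on the whole space, we may thus replace $q$ by $q^\flat$ at a cost of $O(h^\gamma)$. The products $q^\flat u$ and $q^\flat v$ have spectrum in $\{|\xi|_\infty\le5/(2h)\}$, and $5/2<\pi$. The terms of first order in $q^\flat$ therefore cancel exactly.

For the terms of second order, Plancherel's theorem reduces the estimate to
\begin{equation}\label{eq:symbols}
|n_{\mu_h}(\xi-i\alpha)-n_{\mu_0}(\xi-i\alpha)|\le Ch^2\qquad(|\xi|_\infty\le\pi/h),
\end{equation}
where $n_\mu$ is the Fourier symbol of $N_\mu$. Split the integral in \eqref{eq:ewald} at $t=h^2$. The part with $t<h^2$ is at most $C|x|^{-1}e^{-|x|^2/(4h^2)}$. Its integral and its lattice sum over $x\ne0$, both weighted by $e^{|x|/\ell}$, are $O(h^2)$. The part with $t>h^2$ has value $O(1/h)$ at the origin. Using this value as the diagonal of $N_{\mu_h}$ changes the symbol by $O(h^2)$. By Poisson summation, the two symbols of this part differ by at most
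\[
k^2\sum_{n\ne0}\int_{h^2}^{2\ell^2}e^{t(k^2+|\alpha|^2)}e^{-t|\xi+2\pi n/h|^2}\,dt
\le C\sum_{n\ne0}\int_{h^2}^\infty e^{-t\pi^2|n|^2/h^2}\,dt\le Ch^2.
\]
This proves \eqref{eq:symbols}, and hence \eqref{eq:correction}.

\emph{Step 4: conclusion.} Set $q+E':=W'(I+N_{\mu'}W')^{-1}$ on $L^2(B_{\rho+1},\mu')$. Then $W_{\mu'}(q+E')=W'$, so Step~2 gives the assertion about $Z$. Since $q=W_1(I+N_{\mu'}W_1)^{-1}$, the Neumann series and \eqref{eq:correction} give $\|E'\|_\tau\le C(\eta+h^\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:back}]
For (i), apply Lemma~\ref{lem:transfer} with $\mu=\mu_0$, $\rho=1$, $\tau=1/\ell$ and $E=0$. For (ii), apply it with $\mu=\mu_h$ and $\rho=2$, taking $\eta_1$ and $h$ so small that $\|E'\|_\tau\le\eta_0$. In both cases the continuum medium satisfies \eqref{eq:wellposed}, so the corresponding operator $I-\Phi Z$ has a uniformly bounded inverse. The operator $Z$ of the discrete medium differs from the continuum one by a negligible amount. The discrete problem is therefore uniformly solvable, and by \eqref{eq:common} the far fields differ by a negligible amount.
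\end{proof}

\section{Application to DeepONet training}\label{sec:train}

\subsection{DeepONet setup}

Let $\mathcal E_L:X\to\RR^m$ list the real and imaginary parts of the spherical-harmonic coefficients of degree at most $L$ in each variable. As in \cite{WLL26}, a DeepONet is a map $\mathscr N=\mathcal R\circ\mathcal A\circ\mathcal E_L$, where $\mathcal A$ is a ReLU network and $\mathcal R$ forms a linear combination of polynomials on $B_1$. The perturbations used in training are taken from
\[
\M:=\{E\text{ a matrix on the nodes in }B_2:\ \|E\|_{1/\ell}\le C_*h^\gamma\}.
\]
This compact convex set does not depend on the contrast. For a noise level $\delta\ge0$, put $\delta_h:=\delta+\varepsilon_h$. The \emph{physical loss} and the \emph{simulated loss} of a map $\mathscr N:X\to L^2(B_1)$ are
\begin{align*}
\mathscr L(\mathscr N,q)&:=\sup_{\|z\|_X\le\delta}\|\mathscr N(\Psi(q)+z)-q\|_{L^2},\\
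\mathscr L_h(\mathscr N,q)&:=\sup_{E\in\M,\ \|z\|_X\le\delta_h}\|\mathscr N(\Psi_h(q+E)+z)-q\|_{L^2}.
\end{align*}
The forward problems in the second expression are linear systems with $O(h^{-3})$ unknowns.

We also consider random perturbations. Choose $L$ so that truncation at degree $L$ changes $\Psi_h(q+E)$ by at most $\delta_h$ for all $(q,E)\in\Q\times\M$. By Lemma~\ref{lem:waves} and Theorem~\ref{thm:back}(ii), one can take $L\le C\log(2+1/\delta_h)$. Let $q$ have an arbitrary Borel law $\nu$ on $\Q$, let $E$ have a law with support $\M$, and let $z\in\RR^m$ have density $\varrho$ proportional to $(2\delta_h-|z|)_+$. These variables are independent, and the training input is $\mathcal E_L\Psi_h(q+E)+z$. The mean-square error is minimized by the regression function
\begin{equation}\label{eq:regression}
H_\nu(y):=\frac{\mathbb E\bigl[q\,\varrho(y-\mathcal E_L\Psi_h(q+E))\bigr]}{\mathbb E\bigl[\varrho(y-\mathcal E_L\Psi_h(q+E))\bigr]}.
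\end{equation}
It is the unique continuous minimizer on the open set $U$ where the denominator is positive. We set $H_\nu=0$ elsewhere.

\subsection{Quantitative error estimates}

The two preceding sections combine to give a stability estimate across the models.

\begin{lemma}[Stability across models]\label{lem:cross}
Let $h$ be small and $q_1,q_2\in\Q$. Let each $y_j$ be either $\Psi(q_j)$ or $\Psi_h(q_j+E_j)$ with $E_j\in\M$. Then
\[
\|q_1-q_2\|_{L^2}\le C\bigl(h^\gamma+\omega(\|y_1-y_2\|_X)\bigr).
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:back}(ii), $y_j$ lies within $\varepsilon_h$ of some $\Psi(q_j+E_j')$ with $\|E_j'\|_{1/\ell}\le Ch^\gamma$. Theorem~\ref{thm:stab} gives the bound
\[
C\bigl(h^\gamma+\ell^s+\omega(\varepsilon_h)+\omega(\|y_1-y_2\|_X)\bigr).
\]
Since $\gamma\le4s/7<3s/5$, we have $\omega(\varepsilon_h)\le C\ell^s\le Ch^\gamma$.
\end{proof}

We can now state the main result.

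\begin{theorem}[Transfer from simulated to physical data]\label{thm:main}
Let $h$ be small and $\delta\ge0$, and put $r:=h^\gamma+\omega(\delta)$.
\begin{enumerate}
\item[(i)] For every map $\mathscr N:X\to L^2(B_1)$ and every $q\in\Q$,
\[
\mathscr L(\mathscr N,q)\le\mathscr L_h(\mathscr N,q).
\]
\item[(ii)] For every prior $\nu$ and every $q\in\supp\nu$, the regression function satisfies
\[
\mathscr L(H_\nu\circ\mathcal E_L,q)\le\mathscr L_h(H_\nu\circ\mathcal E_L,q)\le Cr.
\]
\item[(iii)] There is a ReLU DeepONet with $\sup_{q\in\Q}\mathscr L_h(\mathscr N,q)\le Cr$.
\item[(iv)] Every map $\mathscr N$ satisfies $\sup_{q\in\Q}\mathscr L(\mathscr N,q)\ge c\,\omega(\delta)$ and $\sup_{q\in\Q}\mathscr L_h(\mathscr N,q)\ge cr$.
\end{enumerate}
In particular, a DeepONet that minimizes $\sup_\Q\mathscr L_h$ or $\|\mathscr L_h\|_{L^2(\nu)}$ among all DeepONets, up to an additive error $r$, has physical loss at most $Cr$ in the same norm.
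\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:back}(i), every input $\Psi(q)+z$ with $\|z\|_X\le\delta$ equals $\Psi_h(q+E)+z'$ for some $E\in\M$ and $\|z'\|_X\le\delta_h$.

(ii) Let $q\in\supp\nu$, $E\in\M$ and $\|z\|_X\le\delta_h$, and put $y:=\mathcal E_L(\Psi_h(q+E)+z)$. The map $(q',E')\mapsto\Psi_h(q'+E')$ is continuous, and every neighborhood of $(q,E)$ has positive probability. Hence $y\in U$. Any pair $(q',E')$ with positive weight in \eqref{eq:regression} satisfies
\[
|\mathcal E_L\Psi_h(q'+E')-\mathcal E_L\Psi_h(q+E)|\le3\delta_h.
\]
By the choice of $L$, the two far fields differ by at most $5\delta_h$. Lemma~\ref{lem:cross} gives
\[
\|q'-q\|_{L^2}\le C\bigl(h^\gamma+\omega(5\delta_h)\bigr)\le Cr.
\]
The same bound holds for the average $H_\nu(y)$.

(iii) Take $\nu$ with support $\Q$. The inputs $y$ considered in (ii) form a compact subset of $U$. On this set $H_\nu$ is continuous, with values in the compact set $\Q\subset L^2(B_1)$. Projection onto polynomials of sufficiently high degree changes these values by at most $r$. The resulting coefficient map is continuous, so ReLU networks approximate it uniformly on this set \cite{LLPS93}.

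(iv) If two contrasts produce a common input, the loss for one of them is at least half their distance. For small $\delta>0$, apply Lemma~\ref{lem:radial} with degree $\lceil\log(1/\delta)/\log\log(1/\delta)\rceil$. It gives $\pm f\in\Q$ with $\|\Psi(f)-\Psi(-f)\|_X\le\delta$ and $\|f\|_{L^2}\ge c\,\omega(\delta)$. This proves the first bound, which extends to larger $\delta$ by monotonicity and is trivial for $\delta=0$.

Next let $q$ be $ch^\gamma$ times a fixed nonzero real function in $C_c^\infty(B_1)$. For small $c$ its diagonal matrix belongs to $\M$, so $q$ and $0$ produce a common simulated input. Thus $\sup_\Q\mathscr L_h\ge ch^\gamma$. Together with (i) and the first bound, this proves the second.

The last assertion of the theorem follows from (i) and (iii).
\end{proof}

\begin{remark}
For small $\delta>0$, the choice $h=\omega(\delta)^{1/\gamma}$ attains the minimax rate $\omega(\delta)$ with $O(|\log\delta|^{3s/\gamma})$ nodes. The same mesh suffices for classical inversion. Suppose $\|y-\Psi(q)\|_X\le\delta$. By Theorem~\ref{thm:back}(i), there are pairs $(q',E)\in\Q\times\M$ with $\|\Psi_h(q'+E)-y\|_X\le\delta_h$. By Lemma~\ref{lem:cross}, each of them satisfies $\|q'-q\|_{L^2}\le Cr$.
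\end{remark}

\begin{remark}
Independent random entries can be used, at the price of a smaller exponent. Let $s\ge7/2$. The set of matrices on the nodes in $B_2$ with $|E_{xy}|\le C_*h^2e^{-|x-y|/\ell}$ contains $\M$. By Schur's test, its members satisfy $\|E\|_{1/(2\ell)}\le Ch^2(\ell/h)^3=Ch^{4/5}$. With this set in place of $\M$ and $\tau=1/(2\ell)$, the same proofs give (i)--(iii) with $r=h^{4/5}+\omega(\delta)$.
\end{remark}

\subsection{Comparison with additive error models}

One might hope to obtain Theorem~\ref{thm:main} more simply, by choosing a norm on the data that is adapted to the solver error. The next theorem excludes this. It covers the balls of all lower semicontinuous seminorms on $X$, and the set may depend on $h$ in any way.

\begin{theorem}[Logarithmic barrier for additive error models]\label{thm:additive}
Let $h$ be small, and let $\mathcal C\subset X$ be a closed convex set with $\mathcal C=-\mathcal C$ that contains $\Psi(q)-\Psi_h(q)$ for every $q\in\Q$. Then there are $q_\pm\in\Q$ with
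\[
\|q_+-q_-\|_{L^2}\ge c|\log h|^{-s},\qquad\Psi(q_+)-\Psi(q_-)\in h\,\mathcal C.
\]
Consequently, every map $\mathscr N:X\to L^2(B_1)$ has worst-case error at least $c|\log h|^{-s}$ on the inputs $\Psi(q)+\mathcal C$, $q\in\Q$. The same holds on the inputs $\Psi_h(q)+(1+h)\mathcal C$, $q\in\Q$.
\end{theorem}

\begin{proof}
The idea is that convex combinations of solver errors contain interactions of long range.

\emph{Step 1: contrasts between the nodes.} Choose $\rho_1,\rho_2\in h\ZZ$ within $h$ of $2/5$ and $1/2$, respectively. The cubical shells $\{\rho_j<|x|_\infty<\rho_j+h\}$ lie in $B_1\setminus B_{1/3}$ and contain no nodes. Let $0\le\theta_j\le1$ be smooth, supported in the $j$th shell, and equal to $1$ on
\[
\Omega_j:=\{\rho_j+h/4<|x|_\infty<\rho_j+3h/4\},
\]
with derivatives of order $n$ bounded by $C_nh^{-n}$. Put $n_0:=\lceil s\rceil$, $\kappa:=c_0h^{n_0}$ and $q_0:=i\kappa(\theta_1+\theta_2)$. For $m,n\in\ZZ^3$ consider
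\begin{equation}\label{eq:ab}
a=\lambda\theta_1e^{im\cdot x},\quad b=\lambda'\theta_2e^{in\cdot x},\qquad
|\lambda|\le\kappa\langle m\rangle^{-n_0},\quad|\lambda'|\le\kappa\langle n\rangle^{-n_0},
\end{equation}
with $\lambda,\lambda'\in\CC$. If $c_0$ is small, each of $q_0,a,b$ has $H^s$ norm at most $M/4$, and $|a\pm b|\le\Imag q_0$. For real $t$, the contrasts $q_0+e^{it}(a\pm b)$ therefore belong to $\Q$ and vanish at all nodes. Their simulated far fields are zero, so their physical far fields belong to $\mathcal C$.

\emph{Step 2: long-range kernels.} Let $G:=(I-\Phi q_0)^{-1}\Phi$ be the Green operator of $q_0$. Let $u,v$ be the total fields of $q_0$ for the incident waves $e_d,e_{-\hat x}$. The resolvent identity gives
\begin{equation}\label{eq:born}
\Psi(q_0+g)=\Psi(q_0)+\frac{k^2}{4\pi}\langle v,g(I-Gg)^{-1}u\rangle.
\end{equation}
For $g=a\pm b$ the Neumann series converges, and therefore
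\[
\frac{k^2}{4\pi}\langle v,gGgu\rangle=\frac1\pi\int_0^{2\pi}\Psi(q_0+e^{it}g)\cos2t\,dt\in2\mathcal C.
\]
For a kernel $K$, define an element of $X$ by
\[
\mathcal B(K):=\frac{k^2}{4\pi}\iint K(x,y)\bigl(v(x)u(y)+u(x)v(y)\bigr)\,dx\,dy.
\]
Subtracting the cases $g=a+b$ and $g=a-b$ shows that $\mathcal B\bigl(a(x)G(x,y)b(y)\bigr)\in2\mathcal C$.

The kernel $G$ is symmetric. Since $\Phi$ is locally square integrable, $|G(x,y)-\Phi(x-y)|\le C\kappa$ on $B_1\times B_1$. Hence $c\le|G|\le C$ on the product of the two shells. Interior elliptic estimates on balls of radius $h$ bound its derivatives of order $n$ by $C_nh^{-n}$, both there and on $B_{1/4}\times\Omega_j$.

Now let $K\in C_c^\infty(\Omega_1\times\Omega_2)$ and $n_1:=2n_0+4$. Expanding $K/G$ in a Fourier series on $(-\pi,\pi)^6$, we obtain
\[
K(x,y)=\sum_{m,n}c_{mn}\,\theta_1(x)e^{im\cdot x}G(x,y)\theta_2(y)e^{in\cdot y},\qquad
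\sum_{m,n}|c_{mn}|\langle m\rangle^{n_0}\langle n\rangle^{n_0}\le h^{-C}\|K\|_{C^{n_1}}.
\]
The phases of the $c_{mn}$ can be absorbed into $\lambda$ in \eqref{eq:ab}. Since $\mathcal C$ is closed and convex and contains $0$,
\begin{equation}\label{eq:hull}
\mathcal B(K)\in h^{-C}\|K\|_{C^{n_1}}\,\mathcal C.
\end{equation}

\emph{Step 3: the two contrasts.} Take $f$ from Lemma~\ref{lem:radial}, with a degree $L$ to be chosen, and put $q_\pm:=q_0\pm f\in\Q$. By \eqref{eq:born},
\[
\Psi(q_+)-\Psi(q_-)=\frac{k^2}{4\pi}\langle v,\mathcal Tu\rangle,\qquad
\mathcal T:=f(I-Gf)^{-1}+f(I+Gf)^{-1}.
\]
The operator $\mathcal T$ is symmetric and equals $2(I+fG)^{-1}f(I-Gf)^{-1}$. The inverses are uniformly bounded by \eqref{eq:wellposed}. Suppose that $Pw_\pm=0$ in $B_{1/4}$. Since $q_0$ vanishes there, $u_\pm:=(I\mp Gf)^{-1}w_\pm$ solves $Pu_\pm=\pm fu_\pm$ in $B_{1/4}$. Lemma~\ref{lem:radial} gives
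\begin{equation}\label{eq:small}
|\langle w_-,\mathcal Tw_+\rangle|=2|\langle u_-,fu_+\rangle|\le C2^{-L}\|w_-\|_{L^2(B_{1/4})}\|w_+\|_{L^2(B_{1/4})}.
\end{equation}

Let $\chi_j\in C_c^\infty(B_1)$ equal $1$ inside the $j$th shell, with $\nabla\chi_j$ compactly supported in $\Omega_j$ and derivatives of order $n$ bounded by $C_nh^{-n}$. Then $\chi_ju=G[P,\chi_j]u$. Integration by parts gives
\[
u(z)=\int m_j(z,x)u(x)\,dx\quad(z\in B_{1/4}),\qquad m_j(z,\cdot):=[P,\chi_j]^TG(z,\cdot),
\]
and the same formula holds for $v$. In the variable $z$, the $x$-derivatives of $m_j$ of order at most $n_1$ solve $Pw=0$ in $B_{1/4}$, and they are bounded by $h^{-C}$. By \eqref{eq:small}, the kernel
\[
K(x,y):=\tfrac12\langle m_1(\cdot,x),\mathcal Tm_2(\cdot,y)\rangle\in C_c^\infty(\Omega_1\times\Omega_2)
\]
satisfies $\|K\|_{C^{n_1}}\le h^{-C}2^{-L}$. The symmetry of $\mathcal T$ gives $\Psi(q_+)-\Psi(q_-)=\mathcal B(K)$. By \eqref{eq:hull}, this belongs to $h\,\mathcal C$ if $L=\lceil C'|\log h|\rceil$ with $C'$ large. Also $\|q_+-q_-\|_{L^2}\ge cL^{-s}$.

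Finally, $\Psi(q_+)$ belongs to both sets $\Psi(q_\pm)+\mathcal C$ and to both sets $\Psi_h(q_\pm)+(1+h)\mathcal C$. It is thus a common input for $q_+$ and $q_-$, which proves the last two assertions.
\end{proof}

Theorem~\ref{thm:additive} concerns worst-case guarantees over $\Q$. It does not say that an additive error model must perform badly for a particular prior.

\section{Conclusion}\label{sec:concl}

In three-dimensional inverse medium scattering on a Sobolev ball, the Nystr\"om error is equivalent, up to an exponentially small remainder, to a short-range perturbation of the equation. Training against such perturbations gives the physical error bound $C(h^\gamma+\omega(\delta))$, with $\gamma=2$ for $s\ge7/2$. Enclosing the same error in a symmetric convex set of additive noise gives a guarantee no better than $|\log h|^{-s}$.

The analysis isolates the effect of the forward solver. It does not bound the network size, the number of samples or the cost of optimization. We do not know whether diagonal perturbations alone, that is, changes of the contrast, would suffice in Theorem~\ref{thm:back}(i). The two-dimensional problem and finite element solvers also remain open.

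\appendix
\section{Nearly indistinguishable radial contrasts}\label{app}

The following variant of Mandache's instability construction \cite{Man01} was used in Theorems~\ref{thm:main} and~\ref{thm:additive}. A different pair of opposite real potentials appears in \cite[Section~4]{WL27}.

\begin{lemma}\label{lem:radial}
For every integer $L\ge1$ there is a real radial $f\in C_c^\infty(B_{1/8})$ with
\[
\|f\|_{H^s}\le M/2,\qquad\|f\|_{L^2}\ge cL^{-s},\qquad\|\Psi(f)-\Psi(-f)\|_X\le(C/L)^{2L},
\]
such that all solutions $u_\pm\in L^2(B_{1/4})$ of $Pu_\pm=\pm fu_\pm$ satisfy
\[
|\langle u_-,fu_+\rangle|\le C2^{-L}\|u_-\|_{L^2(B_{1/4})}\|u_+\|_{L^2(B_{1/4})}.
\]
\end{lemma}

\begin{proof}
Put $n:=2L+3$. Divide the radial interval $(1/16,1/8)$ into $n$ equal parts and place a rescaled copy of a fixed real bump function in each. On their real span, $\|f\|_{H^s}\le Cn^s\|f\|_{L^2}$. This follows from the disjointness of the supports for integer orders, and by interpolation in general. Consider the sphere $\|f\|_{L^2}=cn^{-s}$ in this span, with $c$ so small that $\|f\|_{H^s}\le M/2$.

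For radial $f$, the operator $T(f)$ commutes with rotations. Hence
\[
\langle w_{l'm'},T(f)w_{lm}\rangle=t_l(f)\,\delta_{ll'}\delta_{mm'},
\]
where $t_l$ is continuous. The map $f\mapsto(t_l(f)-t_l(-f))_{l=0}^L$ is odd and continuous from a sphere of dimension $2L+2$ to $\CC^{L+1}\simeq\RR^{2L+2}$. By the Borsuk--Ulam theorem it has a zero $f$.

For this $f$ and solutions $w_\pm$ of $Pw_\pm=0$, the pairing $\langle w_-,(T(f)-T(-f))w_+\rangle$ involves only the parts of $w_\pm$ of degree greater than $L$, restricted to $B_{1/8}$. For plane waves, the last assertion of Lemma~\ref{lem:waves} gives the far-field bound. For $w_\pm:=u_\pm\mp\Phi fu_\pm$, the calculation leading to \eqref{eq:identity} shows that the pairing equals $2\langle u_-,fu_+\rangle$. Lemma~\ref{lem:waves} with $r=1/8$ and $R=1/4$ gives the remaining bound.
\end{proof}

\end{document}
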